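\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs,booktabs,natbib,hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\V}{\mathbf{V}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Dependent Learning Theory without Mixing:\\ Minimax Rates from Second Order Statistics Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For mixing data, the rate of learning with the square loss is known to depend on the noise only through its weak variance, provided the sample is much longer than the mixing time. We determine what the weak variance guarantees without this proviso. For an arbitrary realizable class we bound the minimax risk by the value of a semidefinite program, with no other assumption on the dependence. The bound is sharp up to a universal constant for every class under fixed design. Under random design it is sharp for every compact, bounded, symmetric convex class, at every sample size. For misspecified convex classes, we show that empirical risk minimization needs no mixing of the noise once Talagrand's $\gamma_2$-functional is replaced by the $2$-summing norm, and that no proper estimator does better. For balls of a Banach space and its subspaces, this replacement is free exactly when the space has type $2$. As a consequence, linear, smooth and monotone regression keep their iid rates. The rate for bounded variation drops from $n^{-2/3}$ to $n^{-1/2}$, sparsity is of no use to any estimator, and the curse of dimensionality returns for Barron classes.
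\end{abstract}

\tableofcontents

\section{Introduction}

A common way to account for temporal dependence is to keep the formulas for independent data and substitute a long-run variance for the variance. For a scalar mean, Chebyshev's inequality justifies this under any dependence whatsoever. For learning over a hypothesis class, \citet{ztpm24} justified it for $\beta$-mixing data. The leading term of their bound for empirical risk minimization (ERM) involves only the Gaussian complexity of the class and the \emph{weak variance}, which is the largest variance of the normalized correlation between the noise and a hypothesis.

Mixing remains in their result through a burn-in. One part of this burn-in ensures that the covariates explore the input space. The other concerns the noise, and for $d$-dimensional linear regression with block length $k$ it asks for $n\gtrsim k^2d$. They accordingly call their rate \emph{near} mixing-free. With martingale noise no mixing is needed \citep{smtjr18}, and \citet[Section 3.1]{ztpm24} ask for an analysis that covers both situations. What the two situations share is a bound on the weak variance. We therefore ask what this bound is worth on its own.

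A small example shows that the answer depends on the class in a new way. Let $\phi_1,\dots,\phi_d$ be bounded orthonormal features of iid covariates. Draw $f_1,f_2$ independently and uniformly from $\{\pm a\phi_j\}$ and let
\begin{equation}\label{eq:toy}
Y_i=f_1(X_i)+f_2(X_i),\qquad i\in[n].
\end{equation}
Regard $f_1$ as the fixed signal and $f_2(X_i)$ as the noise. The noise is centered and bounded. Its weak variance is $na^2/d+O(a^2)$, which is of constant order when $a^2=d/n\le1$. However, the data are symmetric in $f_1$ and $f_2$, so every estimator has squared error of order $d/n$. Independent sub-Gaussian noise would allow $\log(d)/n$. On the other hand, $d/n$ is just the iid rate for the linear span of the features. Thus the loss of mixing costs the linear class nothing, while it costs the finite class an exponential increase in complexity.

In this paper we identify the complexity measures that govern this phenomenon.

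\subsection{Contribution}

Let $(X,Y)_{1:n}$ have an arbitrary joint law, with real square integrable targets. Stationarity is not assumed. Let $\sfP$ be the average of the laws of $X_1,\dots,X_n$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\sfP)$. We are given a class $\F\subset L^2(\sfP)$ with linear span $\HH$. Let $f_\star$ minimize the risk $n^{-1}\sum_i\E(f(X_i)-Y_i)^2$ over $\F$, let $\Ex(f)$ be the excess risk of $f$, and put $W_i=Y_i-f_\star(X_i)$. For a sequence $U_{1:n}$ and $q\in\mathbb N$, the weak $2q$-variance is
\begin{equation}\label{eq:wv}
\V_{2q}(U)\triangleq\sup_{g\in\HH,\,\|g\|=1}\Big\|\frac1{\sqrt n}\sum_{i=1}^n(1-\E)\,U_ig(X_i)\Big\|_{L^{2q}}^2,\qquad \V\triangleq\V_2 .
\end{equation}
This is the noise level of \citet{ztpm24}, except that we take the supremum over the span and sum over the whole sample. A model is \emph{realizable} if $\sum_i\E W_ig(X_i)=0$ for all $g\in\HH$.

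\paragraph{Informal version of Theorems \ref{thm:real} and \ref{thm:agn}.}
\emph{Suppose that all we know about the dependence is that the weak variance is at most $V$. The realizable minimax risk is the value of a semidefinite program. For a symmetric convex class it is the energy of the largest random hypothesis that could pass for noise:}
\begin{equation}\label{eq:rho}
\rho^2(V/n),\qquad \rho^2(s)\triangleq\sup\big\{\E\|\xi\|^2:\ \xi\in\F\text{ random},\ \E\langle\xi,g\rangle^2\le s\|g\|^2\ \ \forall g\in\HH\big\}.
\end{equation}
\emph{For a misspecified convex class, the minimax excess risk of proper estimators is $r_\star^2$, where}
\[
r_\star^2\asymp\sqrt{V/n}\times\big(\text{$2$-summing norm of $\F$ localized at radius $r_\star$}\big).
\]
\emph{ERM attains this rate as soon as the covariates satisfy a lower isometry.}

\medskip
The following table, derived in Section \ref{sec:ex}, gives the realizable rates for fixed $V$ and input dimension $h$.
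\begin{center}
\begin{tabular}{lcc}
\toprule
Class & iid Gaussian noise & weak variance only\\
\midrule
H\"older, smoothness $\beta$ & $n^{-2\beta/(2\beta+h)}$ & $n^{-2\beta/(2\beta+h)}$\\
monotone & $n^{-2/3}$ & $n^{-2/3}$\\
bounded variation & $n^{-2/3}$ & $n^{-1/2}$\\
$\ell_1$-ball in $\mathbb R^d$ & $\lesssim\sqrt{\log(d)/n}$ & $1\wedge d/n$\\
Barron class & $\lesssim\sqrt{\log(n)/n}$ & $n^{-2/(h+2)}$\\
\bottomrule
\end{tabular}
\end{center}
The last column holds over all estimators. The second and third classes have the same metric entropy and the same Kolmogorov widths, up to constants, so neither quantity determines the answer.

The three slow rates are realized by bounded, stationary, geometrically $\beta$-mixing data with iid covariates and mixing time of order $n$. For these classes a noise burn-in is therefore necessary for every algorithm. For linear classes, and for smoothness $\beta>h/2$, we remove the noise burn-in for ERM itself.

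\subsection{Proof Outline}

Chaining has no tail bound to work with here. We replace it by convex duality.
\begin{itemize}
\item A second moment bound controls the expectation of a function exactly when that function lies below a quadratic of small trace (Lemma \ref{lem:dual}). Applied to the loss of an arbitrary estimator, this produces one quadratic form for each hypothesis. Conversely, such a family of forms defines a minimum distance estimator. This gives both directions of Theorem \ref{thm:real}.
\item For the supremum of the multiplier process, the corresponding duality is Pietsch's domination theorem. It bounds the supremum by an average over fixed directions, and each direction is controlled by \eqref{eq:wv} (Lemma \ref{lem:mult}).
\item To show that ERM is optimal, we take several independent copies of the noise that is extremal for Lemma \ref{lem:mult}. One copy serves as the regression function and the rest as noise. The learner cannot tell which copy is which, and no hypothesis correlates well with their average.
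\end{itemize}

\subsection{Further Preliminaries}

\paragraph{Notation.}
We write $\|g\|_n^2=n^{-1}\sum_ig(X_i)^2$, $B$ for the unit ball of $L^2(\sfP)$, and $T_r(f)=(\F-f)\cap rB$. A \emph{form} is an operator $M=\sum_ju_j\otimes u_j$ with finitely many $u_j\in\HH$. Then $\|x\|_M^2=\sum_j\langle x,u_j\rangle^2$ and $\tr M=\sum_j\|u_j\|^2$. The letters $c,C$ denote universal positive constants unless a dependence is indicated. We assume that $L^2(\sfP)$ is separable and, as usual, that suprema of processes may be taken over countable subsets. Estimators may be randomized. An estimator is \emph{proper} if it takes values in $\F$.

\paragraph{Summing norms.}
For a bounded set $T\subset L^2(\sfP)$ let $\|x\|_T=\sup_{g\in T}|\langle x,g\rangle|$. For $p\ge2$, the $p$-summing norm $\pi_p(T)$ is the smallest constant such that
\begin{equation}\label{eq:pi}
\sum_j\|x_j\|_T^p\le\pi_p(T)^p\sup_{\|v\|\le1}\sum_j|\langle x_j,v\rangle|^p
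\end{equation}
for all finite families $(x_j)$. It is monotone, homogeneous and subadditive under Minkowski sums. It equals the supremum of its values on finite subsets of $T$. A ball of radius $r$ in dimension $d$ has $\pi_2=r\sqrt d$. If $T$ spans a finite-dimensional space, Pietsch's theorem \citep[Theorem 2.12]{djt95} gives a probability measure $\mu$ on the unit ball of that space with
\begin{equation}\label{eq:pietsch}
\|x\|_T^p\le\pi_p(T)^p\int|\langle x,v\rangle|^p\,d\mu(v)\qquad\text{for all }x.
\end{equation}
The Gaussian counterpart is $\ell(T)=(\E\sup_{g\in T}G(g)^2)^{1/2}$, where $G$ is the isonormal process. If $0\in T$, then $\ell(T)\asymp\gamma_2(T,d_{L^2})$ \citep{tal87}.

\section{Second Moments, Summing Norms and Empirical Processes}

We begin with the duality behind generalized Chebyshev inequalities \citep[see][]{vbc07}. The proofs for this section are in Appendix \ref{app:lem}.

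\begin{lemma}[Quadratic Domination]\label{lem:dual}
Let $\dim\HH<\infty$, $s>0$ and $\varphi:\HH\to[0,\infty]$. Suppose that $\E\varphi(\xi)\le K<\infty$ for every finitely supported $\xi$ with $\E\,\xi\otimes\xi\preceq sI$. Then there are $b\ge0$ and a form $M$ such that $b+s\tr M\le K$ and $\varphi(x)\le b+\|x\|_M^2$ for all $x$.
\end{lemma}

It leads to the following complexity measure.

\begin{definition}[Second Order Complexity]
A \emph{certificate} for $\F$ is a number $a\ge0$ together with forms $(M_f)_{f\in\F}$ such that
\begin{equation}\label{eq:cert}
\|f-f'\|^2\le a+\|z-f\|_{M_f}^2+\|z-f'\|_{M_{f'}}^2\qquad\text{for all }f,f'\in\F,\ z\in\HH.
\end{equation}
We set $\Lambda(s)\triangleq\inf\{a+s\sup_f\tr M_f\}$, with the infimum taken over all certificates.
\end{definition}

One can think of $M_f$ as a list of linear measurements with which the hypothesis $f$ is checked, and of $\tr M_f$ as their number. Condition \eqref{eq:cert} says that no observation passes the checks of two distant hypotheses. It requires a quadratic polynomial in $z$ to be nonnegative, so for a finite class $\Lambda(s)$ is the value of a finite semidefinite program. Note that $\Lambda(ts)\ge t\Lambda(s)$ for $t\in(0,1]$.

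\subsection{The Multiplier Process}

The multiplier process is $N_n(g)\triangleq n^{-1}\sum_i(1-\E)W_ig(X_i)$. The only property of it that we use, besides \eqref{eq:wv}, is that it is linear in $g$. The next lemma is a probabilistic reading of \eqref{eq:pi} and \eqref{eq:pietsch}. Its first part is classical.

\begin{lemma}\label{lem:mult}
Fix $p\ge2$ and a bounded set $T\subset\HH$.
\begin{enumerate}
\item[(i)] Every random linear functional $N$ on $\HH$ satisfies
\[
\Big\|\sup_{g\in T}|N(g)|\Big\|_{L^p}\le\pi_p(T)\sup_{\|g\|\le1}\|N(g)\|_{L^p}.
\]
\item[(ii)] Suppose that $\dim\HH=d<\infty$ and $\pi_p(T)>0$. There is a symmetric, finitely supported random $\eta\in\HH$ with $\|\eta\|_T=\pi_p(T)$ and $\|\eta\|\le2\sqrt d$ almost surely, and with $\|\langle\eta,g\rangle\|_{L^p}\le2\|g\|$ for all $g$.
\end{enumerate}
\end{lemma}

The bound $\V(W)\le V$ holds in each of the following cases, as one sees by expanding the variance.
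\begin{itemize}
\item The noise is a martingale difference sequence with conditional variances at most $V$, for a filtration in which the covariates are predictable.
\item The noise is centered, independent of the covariates, and has covariance matrix at most $VI$.
\item The data are stationary with maximal correlation coefficients $\varrho_j$, and $(1+2\sum_{j\ge1}\varrho_j)\,\E[W_i^2|X_i]\le V$.
\end{itemize}
The first two cases place no condition on the covariates. Since $\V^{1/2}$ is a seminorm, sums of such noise terms are covered as well.

\subsection{The Quadratic Process}

As in \citet{men14}, the analysis of ERM also requires the sample to see every large hypothesis. For $\kappa\in(0,1]$ define the lower isometry event
\[
\mathcal I(\kappa,r)\triangleq\big\{\|g\|_n^2\ge\kappa\|g\|^2\text{ for all }g\in\F-f_\star\text{ with }\|g\|\ge r\big\}.
\]
This event involves only the covariates. Under fixed design it always holds, with $\kappa=1$. Suppose that the covariates are iid, $\dim\HH=d$, and $\|g\|_{L^4}\le L\|g\|$ on $\HH$. Then it holds for $\kappa=1/2$ and all $r$, with probability $1-\delta$, once $n\ge CL^4(d+\log(2/\delta))$ \citep[Theorem 1.1]{oli16}. Mixing covariates are treated by \citet{ztpm24}. Without mixing, one can use the block small-ball argument of \citet{smtjr18}, which we record for general classes.

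\begin{proposition}\label{prop:li}
Let $\F$ be convex and let $S=\{g\in\F-f_\star:\|g\|=r\}$. Split $[n]$ into $m$ intervals of equal length. Suppose that for each $g\in S$ and each interval, the average of $g(X_i)^2$ over the interval is at least $ur^2$ with probability at least $\alpha$, conditionally on the earlier covariates. Here $u,\alpha\in(0,1]$. Let $S_0\subset S$ be a fixed finite set that, with probability $1-\delta$, is an $r\sqrt{u\alpha/8}$-net of $S$ in $\|\cdot\|_n$. Then
\[
\Pr\big(\mathcal I(u\alpha/8,r)\big)\ge1-\delta-|S_0|e^{-\alpha m/8}.
\]
\end{proposition}

\subsection{Processes with a Frozen Disturbance}\label{sec:frozen}

All our lower bounds use data of the same shape as \eqref{eq:toy}. We draw a finitely supported random $z\in\HH$ once, independently of the covariates, and set $Y_i=z(X_i)$. The regression function is then $\E z$. We consider three settings.
\begin{enumerate}
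\item[(A)] The design is fixed: $\sfP$ is uniform on $n$ distinct points and $X_i$ is the $i$th point. The class is arbitrary.
\item[(B)] The covariates are iid, $\dim\HH=d$, $\|g\|_{L^{4q}}\le L\|g\|$ on $\HH$, and $n\ge L^4d$. The class is otherwise arbitrary.
\item[(C)] The covariates are iid and $\F$ is compact, convex and symmetric. The marginal, the dimension and $n$ are arbitrary.
\end{enumerate}

\begin{lemma}\label{lem:embed}
Fix $f\in\HH$ and let $U_i=Y_i-f(X_i)$. With suprema over unit vectors $g\in\HH$,
\begin{align}
\V(U)&\le\sup_g\big\{n\,\E\langle z-\E z,g\rangle^2+\E\|(z-f)g\|^2\big\}&&\text{in (B) and (C)},\label{eq:emb1}\\
\V_{2q}(U)^{1/2}&\le\sqrt n\,\sup_g\|\langle z-\E z,g\rangle\|_{L^{2q}}+2\sqrt{2q}\,L^2\operatorname{ess\,sup}\|z-f\|&&\text{in (B)}.\label{eq:emb2}
\end{align}
In (A), both bounds hold with their second terms deleted.
\end{lemma}

\section{The Main Results}

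We start with the realizable problem. Fix $\F$, $\sfP$, $n$ and $V>0$, and let
\[
\mathfrak R\triangleq\inf_{\widehat f}\ \sup\ \E\|\widehat f-f_\star\|^2 .
\]
The infimum is over all estimators. The supremum is over all realizable models with averaged covariate law $\sfP$ and $\V(Y)\le V$.

\begin{theorem}[Realizable Classes]\label{thm:real}
\leavevmode
\begin{enumerate}
\item[(i)] Every class satisfies $\mathfrak R\le2\Lambda(V/n)$.
\item[(ii)] In setting (A), $\mathfrak R\ge\Lambda(V/n)/48$. The same holds in (B) with $q=1$, and in (C), provided that $|f|\le\sqrt V/2$ for all $f\in\F$. The models used for these bounds also satisfy $\E[W_i|X_i]=0$ and $\V(W)\le V$.
\item[(iii)] If $\F$ is compact, convex and symmetric, then $\rho^2(s)\le\Lambda(s)\le4\rho^2(s)$ for all $s>0$, with $\rho$ as in \eqref{eq:rho}.
\end{enumerate}
\end{theorem}

Part (i) has no burn-in, no tail condition and no norm equivalence. Its estimator uses $\sfP$, and its noise level is $\V(Y)$. Under fixed design $\V(Y)=\V(W)$, and for iid covariates $\V(Y)^{1/2}\le\V(W)^{1/2}+\sup|f_\star|$.

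In setting (C) the hard noise is bounded, so the lower bound comes from dependence and not from heavy tails. At the cost of a factor $e$, the hard data can be taken stationary, with mixing coefficients $\beta(j)\le(1-1/n)^j$ and weak variance at most $V$ over every horizon. This is shown at the end of Appendix \ref{app:real}.

We turn to misspecified problems and to ERM, which requires no knowledge of $\sfP$ or $V$. For a convex class define the critical radius
\begin{equation}\label{eq:rstar}
r_\star\triangleq\inf\Big\{r>0:\ \sqrt{V/n}\,\sup_{f\in\F}\pi_{2q}(T_r(f))\le r^2\Big\}.
\end{equation}
By convexity $\pi_{2q}(T_r(f))/r$ is nonincreasing in $r$, so the inequality in \eqref{eq:rstar} holds for every $r>r_\star$.

\begin{theorem}[Misspecified Convex Classes]\label{thm:agn}
Let $\F$ be closed and convex, and fix $q\in\mathbb N$.
\begin{enumerate}
\item[(i)] Consider any model with $\V_{2q}(W)\le V$, and any $r>0$ with $\sqrt{V/n}\,\pi_{2q}(T_r(f_\star))\le r^2$. For $\delta\in(0,1)$, with probability at least $\Pr(\mathcal I(\kappa,r))-\delta$, every empirical risk minimizer satisfies
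\[
\|\widehat f-f_\star\|^2\le\Ex(\widehat f)\le4\kappa^{-2}\delta^{-1/q}\,r^2 .
\]
\item[(ii)] In settings (A) and (B), for every proper estimator there is a model with $\V_{2q}(W)\le V$ under which
\[
\Pr\big(\Ex(\widehat f)\ge c_q\,r_\star^2\big)\ge1/22 .
\]
The constant $c_q>0$ depends only on $q$.
\end{enumerate}
\end{theorem}

The lower isometry is automatic in (A), and it holds in (B) once $n\ge CL^4d$. In both settings, then, ERM is minimax among proper estimators for every closed convex class, at constant confidence and up to a factor depending on $q$. If the scalar sums in \eqref{eq:wv} have a single higher moment of Gaussian size, we also obtain the usual additive dependence on the confidence level.

\begin{corollary}\label{cor:hp}
Let $\F$ be closed and convex, $\delta\in(0,1)$ and $q=\lceil\log(1/\delta)\rceil$. Suppose that $\V_{2q}(W)\le qV$ and $\sqrt{V/n}\,\pi_2(T_r(f_\star))\le r^2$. With probability at least $\Pr(\mathcal I(\kappa,r))-\delta$, ERM satisfies $\Ex(\widehat f)\le C\kappa^{-2}(r^2+Vq/n)$.
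\end{corollary}

It remains to compare $r_\star$ with the Gaussian radius $r_{\mathsf G}$, defined by \eqref{eq:rstar} with $\ell$ in place of $\pi_{2q}$. This is the critical radius of \citet{ztpm24}, localized to balls and taken at the least favorable center. Lemma \ref{lem:mult} gives $\ell\le\pi_2$, so $r_{\mathsf G}\le r_\star$ when $q=1$.

Recall that a Banach space $E$ has \emph{type $2$} with constant $\tau$ if $\E\|\sum_j\gamma_je_j\|_E^2\le\tau^2\sum_j\|e_j\|_E^2$ for all finite families $(e_j)$, where the $\gamma_j$ are independent standard Gaussians. Call $\F$ an \emph{$E$-ball} if it is the closure of the image of the unit ball of a subspace of $E$ under a bounded linear map into $L^2(\sfP)$.

\begin{theorem}[When Mixing Is Unnecessary]\label{thm:type}
Let $q=1$. If $E$ has type $2$ with constant $\tau$, then $r_\star\le2\sqrt{1+\tau^2}\,r_{\mathsf G}$ for every $E$-ball and all $\sfP,V,n$. If $E$ does not have type $2$, then $r_\star/r_{\mathsf G}$ is unbounded over such choices, even within setting (A).
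\end{theorem}

Balls in reproducing kernel Hilbert spaces, and in $\ell_p$, Schatten-$p$ and $L^p$-Sobolev norms with $2\le p<\infty$, are thus learned at the Gaussian rate with no noise burn-in. If $E$ fails to have type $2$, then by Theorem \ref{thm:agn}(ii) no proper estimator has this property on all $E$-balls.

\subsection{Further Comparison to Related Work}

The closest results are those of \citet{ztpm23,ztpm24}. Our bounds do not subsume theirs. When the sample is much longer than the mixing time, $\gamma_2$ is the right complexity, and it can be far smaller than $\pi_2$. We determine the rate when that assumption is dropped. \citet{zt22} avoid deflation for martingale noise, and \citet{dm24} allow long-range dependence under polynomial mixing rates. The lower bound of \citet{nwbjn20} for agnostic linear regression fixes the mixing time and lets the weak variance grow with it, whereas ours hold the weak variance fixed. \citet{yang01} shows that under random design, correlated errors cost only the rate of estimating their mean. His errors are independent of the covariates, while ours are only conditionally centered.

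Under Gaussian noise, minimax rates for convex classes are given by local entropy \citep{ney23}. \citet{ppn26} obtain these rates under a covariance bound, given a number of independent replicates at least of the order of the local entropy. See \citet{ln26} for heavy-tailed regression. Setting (A) of Theorem \ref{thm:real} solves the problem of \citet{ppn26}, without contamination, for a single replicate and an arbitrary constraint set. For sparse vectors observed coordinatewise, it is known that independent heavy-tailed noise can already remove the benefit of sparsity \citep{ccnt21}.

The risk of a linear estimator depends only on second moments. Mixing-free upper bounds are therefore implicit in results on the near-optimality of such estimators. These cover quadratically convex orthosymmetric sets \citep{dlm90}, intersections of ellipsoids \citep{jn18}, and type $2$ bodies up to a logarithm \citep{ney25}. What is new here is the lower bounds for general classes, the optimality of ERM, and the certificates \eqref{eq:cert}, which go beyond linear estimators (Proposition \ref{prop:mono}).

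Two of our tools come from other fields. Noise that imitates a signal is the symmetrization attack on arbitrarily varying channels \citep{cn88}. The proof of Theorem \ref{thm:type} localizes the classical relation between type, cotype and $2$-summing operators \citep[Chapters 12--13]{djt95}.

\section{Examples}\label{sec:ex}

We first treat classes that are well approximated by subspaces. Write $s=V/n$ and take $q=1$.

\begin{proposition}[Linear and Smoothness Classes]\label{prop:smooth}
If $\F$ lies within distance $\e$ of an $N$-dimensional subspace of $\HH$, then $\Lambda(s)\le4\e^2+2sN$. If $\F$ is convex and $\dim\HH=d$, then $r_\star^2\le sd$. If $\F$ is convex and $\e=AN^{-\alpha}$ is achievable for every $N\ge1$, with $\alpha>1/2$, then
\[
r_\star^2\le C_\alpha\min_{N\ge1}\{sN+A^2N^{-2\alpha}\}.
\]
\end{proposition}

\begin{proof}
Let $\Pi$ be the projection onto the subspace. Then $\|f-f'\|^2\le4\e^2+\|\Pi(f-f')\|^2$, so $a=4\e^2$ and $M_f=2\Pi$ form a certificate. The second claim follows from $\pi_2(T_r(f))\le r\sqrt d$.

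For the third, let $\Pi_j$ project onto the sum of the approximating subspaces of dimensions $N,2N,\dots,2^jN$. The set $(\Pi_{j+1}-\Pi_j)T_r(f)$ has radius at most $2A(2^jN)^{-\alpha}$ and dimension at most $2^{j+2}N$. Subadditivity gives $\pi_2(T_r(f))\le r\sqrt N+C_\alpha AN^{1/2-\alpha}$. Substitute this in \eqref{eq:rstar}.
\end{proof}

Approximation by splines shows that a H\"older ball of smoothness $\beta$ on $[0,1]^h$ has $\alpha=\beta/h$, for every $\sfP$. Theorem \ref{thm:real} therefore gives the iid rate for all $\beta$. Theorem \ref{thm:agn} gives it for misspecified ERM when $\beta>h/2$.

\begin{proposition}[Classes that Need Mixing]\label{prop:hard}
Let $V=8$ and let $\sfP$ be uniform on the relevant unit cube. Let $(\phi_\omega)_{\omega\in\mathbb Z^h}$ be the real trigonometric basis.
\begin{enumerate}
\item[(i)] For the unit $\ell_1$-ball over any $d$ of the $\phi_\omega$, we have $\mathfrak R\asymp1\wedge d/n$.
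\item[(ii)] For the functions on $[0,1]$ with supremum norm and total variation at most $1$, we have $\mathfrak R\asymp n^{-1/2}$.
\item[(iii)] For the periodic Barron class $\{\sum_\omega\theta_\omega\phi_\omega:\sum_\omega(1\vee|\omega|_\infty)|\theta_\omega|\le1\}$, we have $\mathfrak R\asymp_h n^{-2/(h+2)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
All three classes fall under (C), so $\mathfrak R\asymp\rho^2(s)$. Suppose that $\F$ contains $N$ orthogonal functions of norm $a$. Choosing one uniformly at random, and shrinking it if necessary, gives $\rho^2(s)\ge a^2\wedge sN$.

In (i), take $a=1$ and $N=d$. The bound $\rho^2(s)\le1\wedge sd$ is immediate.

In (ii), take one half of the indicator of each of $N$ equal intervals, so that $a^2=1/(4N)$. Averaging over these intervals approximates $\F$ with $\e^2\le1/N$. Choose $N\asymp\sqrt n$ and use Proposition \ref{prop:smooth}.

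In (iii), the $(2\Omega+1)^h$ frequencies with $|\omega|_\infty\le\Omega$ give $a=1/\Omega$ and $\e\le1/\Omega$. Choose $\Omega\asymp n^{1/(h+2)}$.
\end{proof}

With iid data, two-layer networks learn the class in (iii) at rate $n^{-1/2}$ up to logarithms, in every dimension \citep{bar94}. The rate in (ii) is known as the limit of \emph{linear} smoothers \citep{dj98}. The next result explains why linear rates become limits for all estimators. It covers every compact convex Besov body, and it needs none of the quadratic convexity required under Gaussian noise by \citet{dlm90}.

\begin{proposition}[Orthosymmetric Classes]
Let $\F$ be compact, convex, and invariant under sign changes of the coefficients in an orthonormal basis $(\phi_j)\subset\HH$ of $\overline\HH$. For every $\eta>0$ there is a finite set $J$ such that the series estimator $\sum_{j\in J}(n^{-1}\sum_iY_i\phi_j(X_i))\phi_j$ has risk at most $2\rho^2(s)+\eta$ in all realizable models with $\V(Y)\le V$.
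\end{proposition}

\begin{proof}
By \eqref{eq:minimax} below, there are $b$ and $M$ with $b+s\tr M\le\rho^2(s)+\eta/2$ and $\|g\|^2\le b+\|g\|_M^2$ on $\F$. Averaging over sign changes gives $\|g\|^2\le b+\sum_jm_j\langle g,\phi_j\rangle^2$, where $m_j=\|\phi_j\|_M^2$. Let $J=\{j:m_j>1/2\}$, so that $|J|\le2\tr M$. The part of $f_\star$ outside $J$ belongs to $\F$, so its squared norm is at most $2b$. The variance of the estimator is at most $s|J|$.
\end{proof}

Our last example shows that nonlinear estimation can still help in the absence of symmetry. It uses adaptive partitions in the manner of \citet{bs67}.

\begin{proposition}[Monotone Functions]\label{prop:mono}
Let $\sfP$ be uniform on $[0,1)$ and let $\F$ consist of the nondecreasing functions with values in $[0,1]$. Then $\Lambda(s)\le Cs^{2/3}$ for $s\le1$.
\end{proposition}

\begin{proof}
Extend each $f\in\F$ by $0$ on the left and by $1$ on the right. For a dyadic interval $I\subset[0,1)$, let $I^-$ and $I^+$ be the adjacent intervals of the same length, and let $3I=I^-\cup I\cup I^+$. Put $u_J=|J|^{-1/2}\mathbf 1_{J\cap[0,1)}$.

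Call $I$ \emph{active} for $f$ if $|I|\osc(f,3I)^2>s$. Intervals of length at most $s$ are never active. The oscillations $\osc(f,3I)$ over intervals of length $2^{-j}$ sum to at most $3$, so at most $2^j\wedge3(s2^j)^{-1/2}$ of these intervals are active. Let $\mathcal T_f$ consist of $[0,1)$ and the children of all active intervals. Summing over $j$ gives $|\mathcal T_f|\le Cs^{-1/3}$. Define
\[
M_f=4\sum_{I\in\mathcal T_f}\big(u_{I^-}\otimes u_{I^-}+u_{I^+}\otimes u_{I^+}\big),\qquad\text{so that}\quad\tr M_f\le8|\mathcal T_f|.
\]
Fix $f,f'\in\F$ and let $\Delta=f'-f$, which vanishes outside $[0,1)$. The maximal dyadic intervals that are inactive for at least one of $f,f'$ partition $[0,1)$, and each belongs to $\mathcal T_f\cap\mathcal T_{f'}$. Let $I$ be one of them, and say it is inactive for $f$. Since $f'$ is monotone, for $x\in I$ we have
\[
\frac1{|I|}\int_{I^-}\Delta-\osc(f,3I)\le\Delta(x)\le\frac1{|I|}\int_{I^+}\Delta+\osc(f,3I).
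\]
Hence $\int_I\Delta^2\le2s+2\langle\Delta,u_{I^-}\rangle^2+2\langle\Delta,u_{I^+}\rangle^2$. Sum over the partition and use $\langle\Delta,u\rangle^2\le2\langle z-f,u\rangle^2+2\langle z-f',u\rangle^2$. This gives \eqref{eq:cert} with $a=2s\sup_f|\mathcal T_f|$.
\end{proof}

It is essential here that $M_f$ varies with $f$. If $M_f\equiv M$, then \eqref{eq:cert} with $z=f'$ gives $\|\Delta\|^2\le a+\|\Delta\|_M^2$. Averaging over the indicators $\Delta$ of $N$ equal intervals gives $1/N\le a+\tr M/N^2$, and hence $a+s\tr M\gtrsim\sqrt s$.

\section{Summary}

We have determined how well one can learn with the square loss when the weak variance is the only information available about the dependence. The answer is the complexity $\Lambda$ for realizable classes, and a $2$-summing critical radius for proper learning over misspecified convex classes. Both treat martingale and mixing noise by the same argument. They agree with the iid rates for linear and smooth classes, and $\Lambda$ does so for monotone functions. For sparse classes and bounded variation they are polynomially slower, so the burn-in in near mixing-free bounds reflects a real statistical barrier. We have not determined the minimax rate at intermediate mixing times, nor the excess risk of improper estimators under misspecification.

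\appendix

\section{Proofs of the Preliminary Results}\label{app:lem}

We use the following inequality for independent centered variables and $p\ge2$ \citep{rio09}:
\begin{equation}\label{eq:rio}
\Big\|\sum_jD_j\Big\|_{L^p}^2\le(p-1)\sum_j\|D_j\|_{L^p}^2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
For $Q\succeq0$, let $v(Q)$ be the supremum of $\E\varphi(\xi)$ over finitely supported $\xi$ with $\E\,\xi\otimes\xi\preceq Q$. The function $v$ is nonnegative and nondecreasing, and taking mixtures shows that it is concave. It is finite, because $tv(Q)\le v(tQ)\le v(sI)\le K$ for small $t>0$.

Hence $v$ has a supergradient $M$ at the interior point $sI$, and $M\succeq0$ by monotonicity. With $b=v(sI)-s\tr M$ we obtain
\[
\varphi(x)\le v(x\otimes x)\le v(sI)+\tr\big(M(x\otimes x-sI)\big)=b+\|x\|_M^2 .
\]
Taking $x=0$ shows that $b\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mult}]
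(i) By monotone convergence we may assume that $T$ is finite. On the span of $T$ we can write $N=\langle\xi,\cdot\rangle$ for a random vector $\xi$. Apply \eqref{eq:pietsch} to $\xi$ and take expectations.

(ii) Write $\pi=\pi_p(T)$. By \eqref{eq:pi} there are $x_j\in\HH$ with $\|x_j\|_T>0$, $\sum_j\|x_j\|_T^p=\pi^p$ and $\sum_j|\langle x_j,v\rangle|^p\le2^{p/2}$ for all unit $v$. Choose the index $j$ with probability $\|x_j\|_T^p/\pi^p$, and let $\eta_0=\pm\pi x_j/\|x_j\|_T$ with an independent fair sign. Then $\|\eta_0\|_T=\pi$ and $\|\langle\eta_0,v\rangle\|_{L^p}\le\sqrt2$ for unit $v$.

In particular $\E\|\eta_0\|^2\le2d$, so the event $\{\|\eta_0\|\le2\sqrt d\}$ has probability at least $1/2$. Let $\eta$ be $\eta_0$ conditioned on this event. Conditioning preserves symmetry and increases $L^p$-norms by a factor of at most $2^{1/p}\le\sqrt2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:li}]
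Fix $g\in S_0$. The number of intervals on which the average of $g(X_i)^2$ is at least $ur^2$ stochastically dominates a $\mathrm{Bin}(m,\alpha)$ variable. By Chernoff's bound, $\|g\|_n^2\ge u\alpha r^2/2$ except with probability $e^{-\alpha m/8}$. A union bound and the triangle inequality give $\|g\|_n\ge r\sqrt{u\alpha/8}$ for all $g\in S$. By convexity, every $g\in\F-f_\star$ with $\|g\|\ge r$ is a multiple of an element of $S$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
With $w=z-f$,
\[
\frac1{\sqrt n}\sum_i(1-\E)U_ig(X_i)=\sqrt n\,\langle z-\E z,g\rangle+\frac1{\sqrt n}\sum_i\big(w(X_i)g(X_i)-\langle w,g\rangle\big).
\]
The last sum vanishes in (A). In the other settings its terms are iid and centered given $z$, and the law of total variance gives \eqref{eq:emb1}. In (B), H\"older's inequality bounds the conditional $L^{2q}$-norm of each term by $2L^2\|w\|$. Then \eqref{eq:emb2} follows from \eqref{eq:rio}.
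\end{proof}

\section{Proof of Theorem \ref{thm:real}}\label{app:real}

\paragraph{Part (i).}
Fix a certificate with $D=\sup_f\tr M_f<\infty$, a countable dense set $\F_0\subset\F$, and $\eta>0$. Let $Z(g)=n^{-1}\sum_iY_ig(X_i)$. For $f\in\F_0$ with $M_f=\sum_ju_j\otimes u_j$, define
\[
Q(f)=\sum_j\big(Z(u_j)-\langle f,u_j\rangle\big)^2 .
\]
Let $\widehat f$ be the first element of $\F_0$ that minimizes $Q$ to within $\eta$.

Fix $f,f'\in\F_0$. On the finite-dimensional space spanned by the ranges of $M_f$ and $M_{f'}$, the functional $Z$ is almost surely of the form $\langle z,\cdot\rangle$ with $z\in\HH$. So \eqref{eq:cert} gives $\|f-f'\|^2\le a+Q(f)+Q(f')$. Almost surely this holds for all pairs at once, and therefore
\[
\|\widehat f-f\|^2\le a+\eta+2Q(f)\qquad\text{for all }f\in\F_0 .
\]
By realizability $\E Z(u)=\langle f_\star,u\rangle$, and the variance of $Z(u)$ is at most $V\|u\|^2/n$. Thus $\E Q(f)\le D(V/n+\|f-f_\star\|^2)$. Letting $f\to f_\star$ gives $\E\|\widehat f-f_\star\|^2\le a+\eta+2DV/n$. Take the infimum over $\eta$ and over certificates.

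\paragraph{Part (iii).}
In \eqref{eq:rho} it suffices to consider symmetric, finitely supported $\xi$. Indeed, we may round $\xi$ to a finite $\e$-net of $\F$, multiply by $\sqrt s/(\sqrt s+\e)$, and attach a random sign. Let $\xi_1,\xi_2$ be independent copies of such a $\xi$. Apply \eqref{eq:cert} with $f=\xi_1$, $f'=\xi_2$ and $z=\xi_1+\xi_2$, and take expectations. This gives $2\E\|\xi\|^2\le a+2s\sup_f\tr M_f$, so $\rho^2(s)\le\Lambda(s)$.

For the converse, consider the function
\[
(\nu,M)\mapsto s\tr M+\int(\|g\|^2-\|g\|_M^2)\,d\nu(g),
\]
where $\nu$ is a probability measure on $\F$ and $M$ is a form. It is affine in each argument and continuous in $\nu$, which ranges over a weakly compact convex set. Its infimum over $M$ is $\int\|g\|^2d\nu$ if $\nu$ is feasible in \eqref{eq:rho}, and $-\infty$ otherwise. The minimax theorem \citep{fan53} gives
\begin{equation}\label{eq:minimax}
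\rho^2(s)=\inf_M\{b_M+s\tr M\},\qquad b_M=\max_{g\in\F}\big(\|g\|^2-\|g\|_M^2\big)\ge0 .
\end{equation}
Since $(f-f')/2\in\F$ for $f,f'\in\F$,
\[
\|f-f'\|^2\le4b_M+\|f-f'\|_M^2\le4b_M+\|z-f\|_{2M}^2+\|z-f'\|_{2M}^2 .
\]
This is a certificate, so $\Lambda(s)\le4\rho^2(s)$.

\paragraph{Part (ii).}
Put $s=V/(4n)$. We use the models of Section \ref{sec:frozen} with $z=f+\xi$. Here $f\in\F$, and $\xi$ is symmetric and finitely supported with $\E\,\xi\otimes\xi\preceq sI$. In setting (C) we also require $\xi\in\F$. These models have $f_\star=f$ and $\E[W_i|X_i]=0$.

We check their weak variances. For unit $g$ we have $\E\|\xi g\|^2\le L^4ds\le V/4$ in (B), and $\E\|\xi g\|^2\le V/4$ in (C) by boundedness. In both settings, $\E\|zg\|^2=\|fg\|^2+\E\|\xi g\|^2\le V/2$. Lemma \ref{lem:embed} then gives $\V(Y)\le V$ and $\V(W)\le V$, in all three settings.

Now take an estimator whose risk is at most $R<\infty$ in all these models.

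\emph{Settings (A) and (B).} Let $\varphi_f(z)$ be the expectation of $\|\widehat f-f\|^2$ when $Y_i=z(X_i)$ for a fixed $z\in\HH$. Attaching a random sign shows that $\E\varphi_f(f+\xi)\le2R$ for every finitely supported $\xi$ with $\E\,\xi\otimes\xi\preceq sI$, whether or not it is symmetric. By Lemma \ref{lem:dual}, there is a form $M_f$ with $s\tr M_f\le2R$ and $\varphi_f(z)\le2R+\|z-f\|_{M_f}^2$ for all $z$. The triangle inequality gives
\[
\|f-f'\|^2\le2\varphi_f(z)+2\varphi_{f'}(z)\le8R+\|z-f\|_{2M_f}^2+\|z-f'\|_{2M_{f'}}^2 .
\]
Hence $\Lambda(s)\le12R$, and so $\Lambda(V/n)\le48R$.

\emph{Setting (C).} Let $\xi_1,\xi_2$ be independent copies of an admissible $\xi\in\F$. Use the law of $\xi_1$ as a prior on $f$, and let $z=\xi_1+\xi_2$. The data are unchanged when $\xi_1$ and $\xi_2$ are exchanged. Therefore
\[
R\ge\tfrac12\E\big(\|\widehat f-\xi_1\|^2+\|\widehat f-\xi_2\|^2\big)\ge\tfrac14\E\|\xi_1-\xi_2\|^2=\tfrac12\E\|\xi\|^2 .
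\]
By part (iii), $R\ge\rho^2(s)/2\ge\Lambda(s)/8\ge\Lambda(V/n)/32$. \hfill$\blacksquare$

\paragraph{A stationary mixing version of (C).}
Keep the covariates iid, and redraw the disturbance $\xi$ independently with probability $1/n$ at each time step. The resulting process is stationary, with $\beta(j)\le(1-1/n)^j$. Conditioning on the path of the disturbance shows that both weak variances, over any horizon, are at most
\[
s\sum_{j\in\mathbb Z}(1-1/n)^{|j|}+V/2\le V .
\]
With probability $(1-1/n)^{n-1}\ge1/e$ there is no redraw within the sample. Conditionally on this event, the preceding lower bound applies.

\section{Proof of Theorem \ref{thm:agn}}

Write $p=2q$ and $\sigma=\sqrt{V/n}$.

\paragraph{Part (i).}
Let $m(g)=n^{-1}\sum_i\E W_ig(X_i)$. By convexity $m\le0$ on $\F-f_\star$, so $\Ex(f_\star+g)=\|g\|^2-2m(g)\ge\|g\|^2$. For $g=\widehat f-f_\star$, the optimality of $\widehat f$ gives
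\begin{equation}\label{eq:basic}
\|g\|_n^2-2m(g)\le2N_n(g).
\end{equation}
Let $S=\sup_{T_r(f_\star)}|N_n|$. By Lemma \ref{lem:mult}(i) and Markov's inequality, $S\le\delta^{-1/p}r^2$ with probability at least $1-\delta$.

If $\|g\|\le r$, then \eqref{eq:basic} gives $\Ex(\widehat f)\le r^2+2S$. Otherwise $rg/\|g\|\in T_r(f_\star)$, and on $\mathcal I(\kappa,r)$ we have
\[
\kappa\,\Ex(\widehat f)\le\kappa\|g\|^2-2m(g)\le2S\|g\|/r\le2S\,\Ex(\widehat f)^{1/2}/r .
\]
In this case $\Ex(\widehat f)\le4S^2/(\kappa r)^2$. Both cases give the stated bound.

\paragraph{Part (ii).}
The radius $r_\star$ is finite because $d=\dim\HH$ is finite, and we may assume that it is positive. Put
\[
N=1024p,\qquad\e=(6N\sqrt p)^{-1},\qquad r=\e r_\star/2 .
\]
The inequality in \eqref{eq:rstar} fails at radius $r_\star/2$, and $T_r(f)\supset\e T_{r_\star/2}(f)$. Hence there is $f_c\in\F$ such that $T=T_r(f_c)$ satisfies $\pi\triangleq\pi_p(T)\ge r^2/(\e\sigma)$.

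Let $\xi_1,\dots,\xi_N$ be independent copies of $(r^2/\pi)\eta$, with $\eta$ as in Lemma \ref{lem:mult}(ii). With $t=2r^2/\pi\le2\e\sigma$, they satisfy
\[
\|\xi_j\|_T=r^2,\qquad\|\xi_j\|\le t\sqrt d,\qquad\|\langle\xi_j,g\rangle\|_{L^p}\le t\|g\| .
\]

\emph{The models.} Let $z=f_c+\sum_j\xi_j$ and $Y_i=z(X_i)$. Each value of $\xi_1$ defines a model with regression function $f_c+\xi_1$. In this model $f_\star$ is the projection of $f_c+\xi_1$ onto $\F$, so $\|f_c+\xi_1-f_\star\|\le\|\xi_1\|$ and $\|z-f_\star\|\le Nt\sqrt d$. In (B), \eqref{eq:emb2} and \eqref{eq:rio} give
\[
\V_p(W)^{1/2}\le\sqrt{npN}\,t+2\sqrt p\,L^2Nt\sqrt d\le3N\sqrt{pn}\,t\le\sqrt V .
\]
In (A) the same bound holds, with the second term absent. It now suffices to bound the failure probability on average over $\xi_1$.

\emph{No estimator correlates with $\xi_1$.} Let $\widehat g=\widehat f-f_c$ and $\widetilde g=(1\wedge r/\|\widehat g\|)\,\widehat g$. Since the estimator is proper, $\widetilde g\in T$. The data depend on the $\xi_j$ only through their sum. By exchangeability, Lemma \ref{lem:mult}(i) and \eqref{eq:rio},
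\begin{equation}\label{eq:exch}
\E\langle\xi_1,\widetilde g\rangle=\E\Big\langle\frac1N\sum_j\xi_j,\widetilde g\Big\rangle\le\E\Big\|\frac1N\sum_j\xi_j\Big\|_T\le\pi t\sqrt{p/N}=\frac{r^2}{16}.
\end{equation}

\emph{An accurate estimator must correlate with $\xi_1$.} The excess risk is
\[
\Ex(\widehat f)=\Phi-2\langle\xi_1,\widehat g\rangle+\|\widehat g\|^2,\qquad\Phi=\sup_{g\in\F-f_c}\big(2\langle\xi_1,g\rangle-\|g\|^2\big)\ge0 .
\]
Let $\mathcal A=\{\sup_{g\in T}\langle\xi_1,g\rangle=r^2\}$. By symmetry $\Pr(\mathcal A)\ge1/2$, and on $\mathcal A$ we have $\Phi\ge r^2$. Let $\mathcal B=\{\Ex(\widehat f)>r^2/4\}$. Outside $\mathcal B$,
\[
2\langle\xi_1,\widehat g\rangle\ge\|\widehat g\|^2+\Phi-r^2/4 .
\]
This shows that $\langle\xi_1,\widetilde g\rangle\ge-r^2/8$ outside $\mathcal B$. On $\mathcal A\setminus\mathcal B$ it shows that $\langle\xi_1,\widetilde g\rangle\ge3r^2/8$. Indeed, this is immediate if $\|\widehat g\|\le r$, and otherwise $\langle\xi_1,\widetilde g\rangle\ge r\|\widehat g\|/2\ge r^2/2$. Finally, $\langle\xi_1,\widetilde g\rangle\ge-r^2$ always. Together these bounds give
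\[
\langle\xi_1,\widetilde g\rangle\ge r^2\big(\tfrac12\mathbf 1_{\mathcal A}-\tfrac18-\tfrac{11}8\mathbf 1_{\mathcal B}\big).
\]
Taking expectations and using \eqref{eq:exch} yields $\Pr(\mathcal B)\ge1/22$. This proves the claim with $c_q=\e^2/16$. \hfill$\blacksquare$

\section{Proofs of Corollary \ref{cor:hp} and Theorem \ref{thm:type}}

\begin{proof}[Proof of Corollary \ref{cor:hp}]
We first show that, for $T\subset uB$ and $p\ge2$,
\begin{equation}\label{eq:interp}
\pi_p(T)\le C\big(\pi_2(T)/\sqrt p+u\big).
\end{equation}
We may assume that $T$ is finite and work in its span. By \eqref{eq:pietsch} there is a form $Q$ with $\tr Q\le\pi_2(T)^2$ and $\|x\|_T\le\|x\|_Q$. Let $A$ be obtained from $Q^{1/2}$ by capping its eigenvalues at $u$. Split $x$ according to whether the eigenvalue was capped, and use $\|\cdot\|_T\le u\|\cdot\|$ on the capped part. This gives $\|x\|_T\le\sqrt2\|Ax\|$.

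For a standard Gaussian vector $G$ and a standard Gaussian scalar $\gamma$, we have $\|Ax\|^p=\E|\langle x,AG\rangle|^p/\E|\gamma|^p$. Therefore
\[
\pi_p(T)\le\sqrt2\,(\E\|AG\|^p)^{1/p}/\|\gamma\|_{L^p}.
\]
Gaussian concentration bounds $(\E\|AG\|^p)^{1/p}$ by $\pi_2(T)+Cu\sqrt p$, and $\|\gamma\|_{L^p}\ge c\sqrt p$. This proves \eqref{eq:interp}.

For $u\ge r$ we have $\pi_2(T_u(f_\star))\le(u/r)\pi_2(T_r(f_\star))$. By \eqref{eq:interp},
\[
\sqrt{qV/n}\,\pi_{2q}(T_u(f_\star))\le Cu\big(r+\sqrt{qV/n}\big).
\]
Apply Theorem \ref{thm:agn}(i) with variance $qV$ at radius $u=C(r+\sqrt{qV/n})$, where $C\ge1$. Since $\delta^{-1/q}\le e$ and $\mathcal I(\kappa,r)\subset\mathcal I(\kappa,u)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:type}]
Suppose that $E$ has type $2$, and let $J$ be the linear map defining $\F$. Put $T=\F\cap rB$. Take $x_j$ with $\sum_jx_j\otimes x_j\preceq I$. Take any $g_j=Je_j$ with $\|e_j\|_E\le1$ and $\|g_j\|\le r$; such elements are dense in $T$. Take any weights $\alpha_j$ with $\sum_j\alpha_j^2=1$. Set
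\[
G_1=\sum_j\gamma_jx_j,\qquad G_2=\sum_j\gamma_j\alpha_jg_j,\qquad\lambda=\Big\|\sum_j\gamma_j\alpha_je_j\Big\|_E\vee\frac{\|G_2\|}r .
\]
Then $G_2\in\lambda T$ and $\E\lambda^2\le\tau^2+1$. The covariance of $G_1$ is at most $I$, so $\E\|G_1\|_T^2\le\ell(T)^2$. Hence
\[
\sum_j\alpha_j\langle x_j,g_j\rangle=\E\langle G_1,G_2\rangle\le\E\,\lambda\|G_1\|_T\le\sqrt{1+\tau^2}\,\ell(T).
\]
Maximizing over $g_j$, $\alpha_j$ and $x_j$ gives $\pi_2(T)\le\sqrt{1+\tau^2}\,\ell(T)$. Now $T_r(f)\subset2T_r(0)$ for every $f\in\F$, and $\ell(T_r(0))/r$ is nonincreasing in $r$. This gives $r_\star\le2\sqrt{1+\tau^2}\,r_{\mathsf G}$.

Conversely, suppose that $r_\star\le Kr_{\mathsf G}$ for all $E$-balls in setting (A) and all $V$ and $n$. For $V$ large, both radii exceed the diameter of $\F$. Then $r_\star^2\ge\sqrt{V/n}\,\pi_2(\F)$ and $r_{\mathsf G}^2\le2\sqrt{V/n}\,\ell(\F)$, so $\pi_2(\F)\le2K^2\ell(\F)$.

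Let $E_0\subset E$ be finite-dimensional and let $y_1,\dots,y_n\in E_0^*$. Define $Je=\sum_jy_j(e)\phi_j$, where $(\phi_j)$ is an orthonormal basis of $L^2(\sfP)$, and let $\F$ be the image of the unit ball of $E_0$. Testing \eqref{eq:pi} on this basis gives
\[
\sum_j\|y_j\|^2\le\pi_2(\F)^2\le4K^4\,\E\Big\|\sum_j\gamma_jy_j\Big\|^2 .
\]
Thus every $E_0^*$ has Gaussian cotype $2$ constant at most $2K^2$. The cotype $2$ constants of $\ell_\infty^N$ are unbounded, so $E$ does not contain the spaces $\ell_1^N$ uniformly. By the theorem of \citet{pis82}, such a space is $K$-convex: the projection onto the first Gaussian chaos is bounded on $L^2(E)$, say by $K'$. The type $2$ constant of $E_0$ is at most $K'$ times the cotype $2$ constant of $E_0^*$ \citep[see][Chapter 13]{djt95}. This bound does not depend on $E_0$, so $E$ has type $2$.
\end{proof}

\end{document}
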